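# Optimal Trade-offs Between Representative States and Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Large Markov decision processes (MDPs) are often solved by storing values at representative states and searching with a simulator at decision time. We determine how much storage a given amount of search can replace. The agent keeps $S$ arbitrary bits, computed offline from the whole problem, and makes $T$ simulator calls per step from states that it has encountered. Consider deterministic problems in $d$ dimensions with Lipschitz rewards, nonexpansive dynamics, $A$ actions, and discount factor $\gamma$. We prove that the optimal worst-case loss is $(S+T)^{-1/d}\,T^{-1/\kappa+o(1)}$, where $\kappa=\log A/\log(1/\gamma)$. When only the value function is Lipschitz, we give nearly matching bounds for all horizons and all compact connected metric spaces. In finite problems there is essentially no trade-off: either $S$ or $T$ must be almost as large as the state space. Noise changes the answer. With bounded transition densities, a sparse random table makes the loss depend on the product $ST$, and this is nearly optimal at long horizons.

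## Introduction

Sequential decision problems with continuous states are usually modeled as MDPs and solved approximately. Kveton and Theocharous (2012) summarize a simulated problem on $k$ representative states and bound the error by the radius at which these states cover the data. Their aim is a small representation of a high-dimensional problem. The obstacle is that the size of a cover grows exponentially with its dimension.

Their method assumes a simulator but stops using it once the table is built. An agent that keeps the simulator can search before it acts, as game-playing programs do (Silver *et al.* 2018). Such an agent may not need a cover at all. It could store a few well-placed landmarks, or hints that direct the search, and compute the rest on demand. How many representative states does it need?

In this paper, we answer the question without restricting what is stored or how the search is directed. We prove four results.

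First, in deterministic problems with a Lipschitz value function, a cover with exhaustive lookahead is optimal up to a factor of $O(\log T)$ in the table size. This holds for every horizon, once the table is larger than the total search over one horizon (Theorem 1). At long horizons, $T$ calls reduce the loss only by a polylogarithmic factor.

Second, when transitions are noisy, a cover is unnecessary. A sparse sample of representative states at several resolutions lets $S$ bits and $T$ calls do the work of a cover with $ST$ states, down to the Monte Carlo error (Theorem 2).

Third, acting optimally in deterministic problems with $N$ states requires $S+T=\Omega(N/\log^3N)$ (Theorem 3). As a consequence, tabulating and looking ahead is nearly optimal for every convex symmetric class of value functions (Corollary 1).

Finally, the hardness does not come from irregular dynamics. We find the exact exponents of the trade-off for deterministic problems with Lipschitz rewards and dynamics (Theorem 4).

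Our results rest on three modeling choices. The simulator has *local access* (Weisz *et al.* 2021), so it can be called only at states that the agent has encountered. This covers A*, Monte Carlo tree search, and rollouts. We charge for stored bits and simulator calls, but not for computation. The loss is measured in the worst case over a class of problems.

## Markov decision processes

An MDP has a state space $\mathbf X$, a set of $A\ge2$ actions, a transition model, rewards $r(x,a)\in[-1,1]$, and a discount factor $\gamma\in[1/2,1)$. The *horizon* is $H=1/(1-\gamma)$. The optimal value function is the unique bounded solution of

$$V^*(x)=\max_aQ^*(x,a),\qquad Q^*(x,a)=r(x,a)+\gamma\,\mathbb E[V^*(x')\mid x,a].\tag{1}$$

An *$(S,T)$-agent* has two parts, which may share a random seed.

- The *encoder* sees the entire MDP, but not the start state, and writes a *table* of $S$ bits.
- The *controller* receives the table and the start state. Before each action, it makes up to $T$ simulator calls. A call names an action and a state seen earlier in the episode, in reality or in simulation. It returns the reward and a next state. The controller may remember everything that it sees.

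The *loss* is $V^*(x)$ minus the expected discounted reward from the start state $x$. For a class of MDPs, $\mathcal L(S,T)$ is the infimum over agents of the largest loss over MDPs and start states.

We assume that $T\ge2A$ and write

$$b=\log_AT,\qquad\kappa=\frac{\log A}{\log(1/\gamma)},\qquad\Gamma(T)=\frac{\gamma^b}{1-\gamma^b}=\frac1{T^{1/\kappa}-1}.\tag{2}$$

Thus $\Gamma(T)$ is of order $H/b$ when $b\le H$, and of order $T^{-1/\kappa}$ when $b\ge H$. In a metric space, the *cover error* $\rho(k)$ is the smallest radius at which $k$ closed balls cover $\mathbf X$. The letters $c$ and $C$ denote positive constants that may change between lines. Distances between distributions are in total variation.

## Related work

Tables without search are well understood. Chow and Tsitsiklis (1989) bound the cost of discretization. Kernel-based RL (Ormoneit and Sen 2002) was compressed to representative states by Barreto *et al.* (2011) and by Kveton and Theocharous (2012). Rust (1997) shows that a few random states suffice when transition densities are bounded and can be evaluated. Our sparse table combines his idea with multilevel Monte Carlo (Heinrich 1998) and needs only samples.

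Search without tables is studied by Kearns *et al.* (2002) and by Hren and Munos (2008), who obtain the rate $T^{-1/\kappa}$ for deterministic problems. Leurent and Maillard (2020) merge similar states during search. Two recent preprints (arXiv:2612.24076; arXiv:2612.32437) study the simulator cost of planning with continuous states. The first combines search with periodic rounding, and is close in spirit to our upper bound for $S<T$.

The benefit of lookahead with an approximate value function is classical (Bertsekas and Tsitsiklis 1996; Efroni *et al.* 2020), and Proposition 1 is an instance of it. The lower bounds that we know of fix the form of the prior knowledge, such as a heuristic of given accuracy (Dinh *et al.* 2007) or a set of features (Du *et al.* 2020). They do not exclude a better use of the same memory. Empirically, Korf (1997) proposed that memory times search time is roughly the number of states in puzzles, and Jones (2021) measured a trade-off between training and search in board games.

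Arbitrary tables are studied in complexity theory and cryptography (Yao 1990; Unruh 2007). For an input of size $N$, the standard techniques give bounds of the form $ST\gtrsim N$, which leave room for Korf's law. With unrestricted queries, going much further can imply new circuit lower bounds (Corrigan-Gibbs and Kogan 2019). We use local access to replace the product by a sum. The proof borrows round elimination from Miltersen *et al.* (1998) and the butterfly graph from Pătraşcu (2011).

## Search on representative states

### Algorithms

The first agent stores a cover and searches exhaustively. Its encoding is due to Kolmogorov and Tikhomirov (1959).

**Proposition 1.** *Let $\mathbf X$ be compact and connected. For deterministic MDPs whose $V^*$ is 1-Lipschitz,*
$$\mathcal L(S,T)\le36\,\Gamma(T)\,\rho(\lfloor S/3\rfloor+1).$$

**Proof:** Fix an optimal cover with $k=\lfloor S/3\rfloor+1$ centers and radius $\rho$. Because $\mathbf X$ is connected, the centers have a spanning tree with edges of length at most $2\rho$. Round $V^*/\rho$ to an integer at each center. The difference along an edge lies in $\{-3,\dots,3\}$ and takes three bits. Extending from the nearest center gives a function $\hat V$ within $1.5\rho$ of $V^*$, up to an additive constant.

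Let $j=\lfloor\log_A(T/2)\rfloor\ge1$. The controller simulates all action sequences of length $j$, using at most $2A^j\le T$ calls. It executes the one that is best with terminal value $\hat V$, and repeats. Each round loses at most $3\gamma^j\rho$, so the loss is at most $3\rho\gamma^j/(1-\gamma^j)$. The claim follows from $b\le j+2\le3j$. ■

The second agent is designed for noisy problems on $[0,1]^d$. Level $j$ divides the cube into $2^{jd}$ equal boxes. On each box, let $V_j$ be the value of $V^*$ at its center minus the value at the center of the cube, rounded to a multiple of $2^{-j}$. The correction $\Delta_j=V_j-V_{j-1}$ is at most $C2^{-j}$ in magnitude and takes $O(1)$ bits per box.

Let $J=\lceil\log_2(ST)/d\rceil$. At each level $1\le j\le J$, the shared seed selects
$$k_j=\left\lceil c_0S\left(2^{-j/2}+2^{-(J-j)/2}\right)\right\rceil$$
independent uniform boxes $Z_{j,i}$, where $c_0$ is a small constant. The table holds their corrections and defines

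$$\hat V=\sum_{j=1}^J\hat\Delta_j,\qquad\hat\Delta_j(x)=\frac{2^{jd}}{k_j}\sum_{i=1}^{k_j}\Delta_j(x)\,\mathbf 1[x\in Z_{j,i}].\tag{3}$$

The controller draws $\lfloor T/A\rfloor$ next states for each action, averages $\hat V$ over them, and acts greedily. The function $\hat V$ can be inaccurate at individual states, but its averages are accurate.

**Proposition 2.** *Let $\mathbf X=[0,1]^d$ with $d\ge3$. Consider MDPs whose $V^*$ is 1-Lipschitz and whose transition densities are at most $\Lambda$. If $S\ge\Lambda T$, then*
$$\mathcal L(S,T)\le C\Lambda H\left[(ST)^{-1/d}+T^{-1/2}\right],$$
*where $C$ depends only on $d$ and $A$.*

**Proof:** The claim is trivial for bounded $S$. Otherwise, the table has $O(c_0S+J)\le S$ bits.

Fix a state and an action, with next-state distribution $P$. The mean $P\hat\Delta_j$ is an average of $k_j$ independent terms. Each has expectation $P\Delta_j$ and second moment at most
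$$C4^{-j}2^{jd}\sum_ZP(Z)^2\le C4^{-j}\Lambda.$$
Moreover, $\mathbb E\hat\Delta_j(x)^2\le C4^{-j}(1+2^{jd}/k_j)$ for every $x$. Hence the sample average of $\hat\Delta_j$ estimates $P\Delta_j$ with root mean squared error at most
$$C2^{-j}\left(\sqrt{\Lambda/k_j}+\sqrt{1/T}+\sqrt{2^{jd}/(k_jT)}\right).$$
Summed over $j$, the first two terms give $O(T^{-1/2})$. Since $d\ge3$, the third gives a geometric sum dominated by $j=J$, which is $O((ST)^{-1/d})$. Truncation at level $J$ adds $O(2^{-J})$.

So at any fixed state, the expected gap $V^*(x)-Q^*(x,a)$ of the chosen action is at most $\eta=C[(ST)^{-1/d}+T^{-1/2}]$. Later states depend on the seed. However, given the seed, their densities are at most $\Lambda$, so their expected gaps are at most $\Lambda\eta$. The loss is the discounted sum of the expected gaps. ■

### Theoretical analysis

Our lower bounds draw the MDP and the start state at random, so we may fix the seed and treat the agent as deterministic. They use a standard fact, in the spirit of Nisan and Zuckerman (1996): a short table says little about a few random coordinates.

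**Lemma 1.** *Let $Y_1,\dots,Y_N$ be independent, and let $M$ take at most $2^S$ values. Let $I$ be a random set, independent of $(Y,M)$, that contains each index with probability at most $p$. Then $(M,I,Y_I)$ is within $\sqrt{pS/2}$ of $(M,I,Y'_I)$, where $Y'$ is an independent copy of $Y$.*

**Proof:** By independence, the mutual information $\mathrm I(Y_i;M\mid Y_U)=\mathrm I(Y_i;M,Y_U)$ is increasing in the set $U\not\ni i$. The chain rule gives
$$\mathrm I(Y_I;M\mid I)\le p\sum_i\mathrm I(Y_i;M\mid Y_1,\dots,Y_{i-1})\le pS\ln2.$$
The claim follows from Pinsker's inequality. ■

The next two theorems share a construction. Fix integers $\ell$ and $n$, and $\delta\le1/4$. Take $2n(\ell+1)$ subsets of $\mathbf X$, called *cells*, at mutual distance at least $2\delta$. Arrange them in layers $0,\dots,\ell$ of $n$ pairs each. In every pair, an independent fair bit makes one cell *good* ($y=1$) and the other *bad* ($y=0$). On a cell of layer $i$, set

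$$V=\gamma^{\ell-i}(\delta y+\gamma v),\qquad v=\frac{\delta\gamma^\ell}{1-\gamma^{\ell+1}}.\tag{4}$$

These values lie in $[v-\delta,v+\delta]$. So $V$ is 1-Lipschitz, and it has a 1-Lipschitz extension to $\mathbf X$ with values in this interval. The dynamics will obey three rules.

1. In layers $i<\ell$, the reward is zero. A state in a good cell has one action, its *key*, that leads to a good cell of the next layer. All other transitions lead to bad cells of that layer.
2. A state in layer $\ell$, called a *leaf*, pays $\delta y$ and leads to a good cell of layer 0.
3. A state $x$ that is otherwise unused pays $V(x)-\gamma v$ and leads to a good cell of layer 0.

Then $V$ solves Equation 1, so $V^*=V$. All rewards are at most $2\delta$ in magnitude.

A *stage* is one passage through the layers, and its first state is its *root*. The agent *fails* a stage if its action at the root is not the key. Let $q=\gamma^{\ell+1}$ and $G=\lfloor1/(1-q)\rfloor$. Then
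$$G\ge\frac1{2(1-q)},\qquad q^{G-1}\ge\frac1e,\qquad(G-1)(\ell+1)\le H.$$
A failed stage forfeits its reward. So if at least $G/4$ of the first $G$ stages fail in expectation, the loss is at least

$$\frac{\delta\gamma^\ell}{8e(1-\gamma^{\ell+1})}\ge c\,\delta\,\Gamma(T).\tag{5}$$

The inequality holds whenever $b\le\ell\le\min\{Cb,\ b+\log_2H+C\}$. In that case, $\gamma^{\ell-b}\ge c$ and $1-\gamma^{\ell+1}\le C(1-\gamma^b)$.

**Theorem 1.** *Let $\mathbf X$ be a compact connected metric space with diameter in $(0,1]$. For deterministic MDPs whose $V^*$ is 1-Lipschitz,*
$$c\,\Gamma(T)\,\rho\big(\lceil C(S+AHT)\log T\rceil\big)\le\mathcal L(S,T)\le36\,\Gamma(T)\,\rho(\lfloor S/3\rfloor+1),$$
*where $c$ and $C$ are absolute constants.*

**Proof:** The upper bound is Proposition 1. For the lower bound, let $\ell$ be the smallest positive integer such that $A^\ell\ge128\,w(T+1)$, where $w=\min\{\ell+1,H+1\}$. By minimality, $\ell$ meets the condition of Equation 5. Since $Gw\le2H+1$, we also have $GA^\ell\le CAHT$. Set
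$$S'=S+2GA^\ell+1,\qquad n=10^4S',\qquad N=2n(\ell+1).$$
Greedy selection gives $N$ points at mutual distance at least $\rho(N)$. The cells are the balls of radius $\delta=\rho(N)/4$ around them. They are infinite because $\mathbf X$ is connected.

First, we define the dynamics. A *chain* is a sequence of $G$ complete $A$-ary trees of depth $\ell$. All leaves of a tree lead to the root of the next one. The last leaves lead to a good state of layer 0, which loops with reward $(1-\gamma)v$. Each tree has a uniformly random *key path* from its root to a leaf. Its nodes are good, and all other nodes are bad. Every node independently picks a uniform pair in its layer and occupies the cell of its type, at a point reserved in advance for that node. The MDP has $R=10^4(S+1)$ such chains, and the agent starts at the beginning of a uniformly random one.

Second, we show that positions reveal little about a key path. Apply Lemma 1 to the chains, conditionally on the bits of the pairs, with $p=1/R$. At a cost of $0.01$, we may assume that the keys and the chosen pairs of the starting chain are independent of the bits and the table.

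Fix one tree, and call the nodes of its key path below the root the *path nodes*. Condition on all keys and on the pairs chosen by all other nodes of the chain. The table and the positions of those nodes then take at most $2^{S'}$ values. Each pair is chosen by a path node with probability at most $1/n$. By Lemma 1, the bits of these pairs are within $0.01$ of independent fair bits. So moving every path node to the bad cell of its pair changes the joint distribution by at most $0.02$. After this move, the table and all positions are independent of the key path.

Finally, we count failures. Define the *blind run* by setting the leaf rewards of this tree to zero. Let $T'=8w(T+1)$. Let $E$ be the event that, in the blind run, the good leaf is among the first $T'$ leaves of this tree whose rewards are observed, or the action at the root is the key. The previous step gives
$$\Pr(E)\le T'A^{-\ell}+\tfrac12+0.03\le\tfrac58.$$
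The real and blind runs agree until the reward of the good leaf is observed. So outside $E$, the stage fails unless more than $T'$ of its leaves are examined before the action at its root.

By its decision at the last root, the agent has observed at most $Gw(T+1)$ rewards. Hence at most $G/8$ trees have more than $T'$ examined leaves. The expected number of failures is at least $3G/8-G/8=G/4$, and Equation 5 applies. ■

Next we show that the sparse table is nearly optimal.

**Theorem 2.** *Consider the class of Proposition 2. If $\Lambda\ge C\log T$ and $S\ge(H+\Lambda)T$, then*
$$c\left[\Gamma(T)(ST\log T)^{-1/d}+HT^{-1/2}\right]\le\mathcal L(S,T)\le C\Lambda H\left[(ST)^{-1/d}+T^{-1/2}\right],$$
*where the constants depend only on $d$ and $A$.*

**Proof:** The upper bound is Proposition 2. We prove the two terms of the lower bound separately.

For the first term, let $\ell=\lceil\log_A(16T)\rceil$ and $n=\lceil C_1ST\rceil$, where $C_1$ is large. The cells are cubes whose side and spacing are $2\delta=1/(2\lceil N^{1/d}\rceil)$, where $N=2n(\ell+1)$. Each pair has an independent uniform key for its good cell. Every transition draws a uniform index $j\le n$ and moves to a uniform point in the appropriate cell of the $j$-th pair of the next layer. The start state is drawn in the same way from the good cells of layer 0. All densities are $O(\ell)$, and thus at most $\Lambda$.

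Let $Y_j$ contain the bits and keys of the $j$-th pairs of all layers. We may assume that the agent always makes $T$ calls. Fix one of the first $G$ stages. Condition on the $O(HT)$ indices drawn before its root and on their variables $Y_j$. The root and the following calls use $T+1$ more indices. These are distinct and new except with probability $O(HT^2/n)$. By Lemma 1, their variables are within $O(\sqrt{ST/n})$ of fresh ones. For large $C_1$, the two errors sum to at most $1/8$.

With fresh variables, a new state is equally likely to be in either cell of its pair, whatever its type. Consider the blind run that zeroes the leaf rewards below this root. Its observations are independent of the keys between the root and these leaves. So each examined leaf is good with probability $A^{-\ell}$, and the action at the root is the key with probability $1/A$. The stage therefore fails with probability at least $1-\frac1{16}-\frac12-\frac18>\frac14$. Equation 5 gives the first term.

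For the second term, divide the cube into $R$ equal slabs along its second coordinate, and give each slab an independent uniform key. Let $\epsilon=1/(4\sqrt T)$. The key has next-state density $1+\epsilon\,\mathrm{sign}(x_1'-1/2)$, and the other actions have the uniform density. The reward is $x_1-\gamma(1/2+\epsilon/4)$. Then $V^*(x)=x_1$, and every wrong action has gap $\gamma\epsilon/4$.

Start uniformly and let $R\to\infty$. By Lemma 1, the keys of all states seen in the first $\lceil H\rceil$ steps become independent of each other and of the table. Only the $T$ calls at the current state depend on its key. They contribute a KL divergence of at most $T\epsilon^2$ from uniform responses. By Pinsker's inequality, the agent finds the key with probability at most $1/2+\sqrt{1/32}<3/4$. Summing the discounted gaps gives $cHT^{-1/2}$. ■

When $b\le H$ and $\Lambda$ is polylogarithmic in $T$, the bounds agree up to a polylogarithmic factor. The term $(ST)^{-1/d}$ dominates when $S\le T^{d/2-1}$, which is a wide range in high dimensions.

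### Finite state spaces

The proof of Theorem 1 puts many states with unrelated transitions into one cell. Neither a small state space nor Lipschitz dynamics allows this. Different searches must then share their subtrees, and the table may describe these subtrees. We now show that this does not help.

Fix $m,K\ge1$. A *move* is a string of $m$ actions, so there are $D=A^m$ moves. Let $n$ be a multiple of $D^K$, and let $B=10^4(K+1)^2$. We define a random graph with layers $0,\dots,K$.

Each layer has $n$ *blocks*. They are named by words $u=(u_0,u_1,\dots,u_K)$, where $u_0\in\{1,\dots,n/D^K\}$ and the other letters are moves. Move $a$ takes block $u$ of layer $i$ to the block of layer $i+1$ in which $u_{i+1}$ is overwritten by $a$. A block contains nodes $1,\dots,B$ and one *spare* node.

Each of the nodes $1,\dots,B$ has an independent *record*. It consists of a fair label in $\{0,1\}$, a uniform move called the key, and a uniform ordering of $1,\dots,B$ for each move. A move scans the target block in its ordering and points to the first node with the required label. The required label is 1 if the current label is 1 and the move is the key. Otherwise, it is 0. A scan that finds nothing returns the spare node. Spare nodes have label 0 and uniform keys, and they point to spare nodes.

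The table $M$ is any $S$-bit function of the labels and pointers. In *experiment $y$*, we pick a uniform block of layer 0 and find the start node by scanning it for label $y$ in a fresh random order. The *view* consists of $M$ and the names of the nodes reached by all sequences of at most $K$ moves, including the empty one. The *key path* is the sequence of $K$ moves obtained by following keys. No other sequence can end at label 1.

**Lemma 2.** *Let $S\le n$ and $T\le D^K/10$. In experiment 1, suppose that an agent receives the view, reads the labels at the ends of $T$ sequences of $K$ moves, and names an action. With probability at least $1/3$, the key path ends at label 1 and does not begin with that action.*

**Proof:** We claim that the joint distributions of the view and the key path in experiments 0 and 1 are within $0.04$.

The claim implies the lemma. Keys of nodes with label 0 do not affect any pointer. So in experiment 0, the key path is uniform and independent of the view. Run the agent with all label queries answered by 0. In experiment 0, it queries the key path or names its first action with probability at most $0.1+0.5$. In experiment 1, this probability is at most $0.64$, and otherwise the run is the real one. The key path ends at label 1 except with probability $(K+1)2^{-B}<0.01$.

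To prove the claim, we replace the nodes of the key path one at a time. For $0\le i\le K$, *hybrid $(y,i)$* generates a view and a path as follows.

- The start block and the first $i$ moves of the path are uniform.
- The path nodes at depths less than $i$ get independent uniform numbers in $\{1,\dots,B\}$.
- A move that leaves the path and enters layer $j\le i$ leads to a node found by a fresh scan for label 0.
- The path node at depth $i$ is found by a fresh scan for label $y$.
- Below the nodes found by these scans, the view follows the true pointers and the path follows the true keys.

Hybrid $(y,0)$ is experiment $y$. Hybrid $(y,K+1)$ is hybrid $(y,K)$ with a uniform number for the last path node, and it does not depend on $y$. We compare hybrids $(y,i)$ and $(y,i+1)$ in three steps.

First, let $N_y$ be the number of nodes among $1,\dots,B$ with label $y$ in the block of the path at depth $i$. Instead of scanning this block, pick a uniform non-spare node $z$ in it and condition the whole experiment on $z$ having label $y$. This changes the distribution by
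$$\tfrac12\,\mathbb E\,|1-2N_y/B|\le1/(2\sqrt B).$$

Second, before this conditioning, we collect everything that the branches off the path can reveal, in a way that does not depend on $z$. Let $\sigma=(u_1,\dots,u_i)$ be the letters of the start block that are overwritten before layer $i$. Then $z$ is uniform over the $nB$ non-spare nodes of layer $i$ and independent of $\sigma$. Draw one ordering per block in advance for the fresh scans for label 0.

Given $\sigma$, every block of layer $i$ is reached from exactly one start block, by exactly one sequence of moves. This sequence could leave the path at any depth $j\in\{1,\dots,i\}$, and each $j$ leads to at most one scan of the block. Carry out all these scans in all blocks of layer $i$, and call the nodes that they examine *exposed*. A scan examines at most two nodes in expectation. So $z$ is exposed with probability at most $2K/B$.

Let $W$ consist of $\sigma$, the orderings drawn in advance, all records and spare keys outside layer $i$, and the records of the exposed nodes. The node $z$ is independent of $W$ and of the graph. Given $W$, the unexposed records are independent and have their original distribution.

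Finally, let $Y_z$ be the record of $z$, and let $Y'$ be a fresh record. Apply Lemma 1 given $W$, with $p=1/(nB)$. The distance between $(W,M,z,Y_z)$ and $(W,M,z,Y')$ is at most
$$2K/B+1/\sqrt{2B}.$$
In both tuples, the last record has label $y$ with probability $1/2$. So conditioning on this event at most doubles the distance.

Together with the independent numbers of the earlier path nodes, each tuple determines a view and a path by the same rule. The first tuple gives hybrid $(y,i)$, as modified in the first step. In the second, the number of $z$ is uniform, and its key and orderings are fresh. This is hybrid $(y,i+1)$. Hence consecutive hybrids are within
$$\frac1{2\sqrt B}+\frac{4K}B+\sqrt{\frac2B}\le\frac2{\sqrt B}.$$
The $2(K+1)$ steps between the two experiments add up to at most $0.04$. ■

**Theorem 3.** *Let $K=\lceil\log_A(10T)\rceil$. For some $N\le C(S+AT)\log^3T$, the following holds for every $(S,T)$-agent. There is a deterministic MDP with $N$ states and values in $[0,1]$, and a start state of value $\gamma^K$, at which the agent takes an action of value 0 with probability at least $1/3$.*

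**Proof:** Use the graph with $m=1$, and let $n$ be the smallest multiple of $A^K$ above $S$. Nodes of layer $K$ pay their label and lead to an absorbing state. All other rewards are zero. There are $(K+1)n(B+1)+1$ states. Apart from the rewards in layer $K$, everything that the agent observes is determined by the view. Apply Lemma 2 and average over the instances. ■

For fixed $A$, choosing an optimal action with probability above $2/3$ thus requires $S+T=\Omega(N/\log^3N)$. On the other hand, $O(N)$ bits suffice without search, and $O(N)$ calls suffice without a table.

The theorem also applies to linear architectures, balls in reproducing kernel spaces, and smoothness classes.

**Corollary 1.** *Let $\mathbf X$ be finite, let $\mathcal F\subseteq[-1,1]^{\mathbf X}$ be convex and symmetric, and let $\epsilon\in(0,1]$. Suppose that $\mathcal L(S,T)<c\,\epsilon\,T^{-1/\kappa}$ for deterministic MDPs with $V^*\in\mathcal F$. Then the functions in $\mathcal F$ can be encoded to max-norm error $\epsilon$ with*
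$$C(S+AT)\log^3T\,\log^2(2|\mathbf X|/\epsilon)$$
*bits.*

**Proof:** Suppose that $\mathcal F$ shatters $N$ points with margin $\epsilon/4$, where $N$ is as in Theorem 3. If $f_s$ realizes the sign pattern $s$, then $(f_s-f_{-s})/2\in\mathcal F$ realizes it around zero. By the separating hyperplane theorem, the convex hull of these functions, restricted to the $N$ points, contains $[-\epsilon/4,\epsilon/4]^N$.

Place the MDPs of Theorem 3 on these points, with rewards scaled by $\epsilon/4$. Each value function extends to some $f\in\mathcal F$. Make every other state absorbing, with reward $(1-\gamma)f(x)$. Then $V^*=f$, and the loss is at least $\epsilon\gamma^K/12\ge c\,\epsilon\,T^{-1/\kappa}$. This is a contradiction.

So the fat-shattering dimension at scale $\epsilon/4$ is less than $N$. Any such class has a max-norm $\epsilon$-cover of log-size $O(N\log^2(2|\mathbf X|/\epsilon))$ (Alon *et al.* 1997; Anthony and Bartlett 1999, Theorem 12.8). ■

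Exhaustive lookahead on this encoding has loss $O(\epsilon\,\Gamma(T))$. For fixed $\gamma$ and $S\ge AT$, it therefore matches any agent up to a constant factor in the loss and logarithmic factors in the memory.

### Lipschitz dynamics

Now let $\mathbf X=[0,1]^d$ with the Euclidean metric. Consider deterministic MDPs in which each action has a 1-Lipschitz reward and an $L$-Lipschitz transition map. We assume that $L\ge1$ and $\gamma L\ne1$. Let $\alpha=1$ if $\gamma L<1$, and $\alpha=\log(1/\gamma)/\log L$ otherwise.

**Theorem 4.** *Fix $d$, $A$, $\gamma$, and $L$. As $T\to\infty$, uniformly in $S\ge0$,*
$$\mathcal L(S,T)=(S+T)^{-\alpha/d}\;T^{-1/\kappa+o(1)}.$$

**Proof:** We begin with the upper bound. Applying the same actions from two states gives
$$|V^*(x)-V^*(x')|\le\sum_t\gamma^t\min\{2,L^t\|x-x'\|\}\le C\|x-x'\|^\alpha.$$
If $S\ge T$, apply Proposition 1 in the metric $C\|x-x'\|^\alpha$.

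If $S<T$, ignore the table. Search breadth first to depth $J=\lceil C\log T\rceil$, and let $k=\lfloor T/(AJ)\rfloor$. Divide the cube into at most $k$ boxes of diameter $O(k^{-1/d})$. At every depth $i$ with $A^i>k$, keep in each box only the node with the largest accumulated reward. This loses at most $C\gamma^ik^{-\alpha/d}$. So the first action of the best final path has gap $O(k^{-\alpha/d-1/\kappa}+\gamma^J)$. Repeating the search at every step proves the upper bound.

For the lower bound, we embed the graph of Lemma 2 in the cube. Let
$$K=\lceil\sqrt{\log T}\,\rceil,\qquad m=\lceil\log_A(10T)/K\rceil,$$
and let $n$ be the smallest multiple of $D^K$ above $S$. Then $D=T^{o(1)}$ and $n\le(S+T)T^{o(1)}$.

First, we embed a layer. A node is a word of $K+2$ letters: its block, followed by its number. If letter $j$ has $q_j$ possible values, map them injectively into $\{0,\dots,r_j-1\}^d$, where $r_j=\lceil q_j^{1/d}\rceil$. Let $\phi$ be the sum of these vectors with weights $w_{K+1}=1$ and $w_{j-1}=3r_jw_j$. The letters after $j$ contribute at most $w_j/2$ to each coordinate. So $\phi$ maps nodes injectively to integer points of $[0,\Omega]^d$, where
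$$\Omega=r_0w_0\le6^{K+2}\big(n(B+1)\big)^{1/d}.$$

Apply the same move to two nodes. Suppose that their blocks first differ at letter $j$, by $\Delta\ge1$ in the max norm. Then their max-norm distance is at least $w_j(\Delta-1/2)$ before the move, and at most $w_j(\Delta+1/2)$ after it. If they share a block, the distance is at least 1 before the move and at most $r_{K+1}$ after it. So a move stretches Euclidean distances by at most $\lambda=\sqrt d\,\max\{3,r_{K+1}\}$.

Second, we spread each move over $m$ steps. Number the actions $0,\dots,A-1$. For a string $s$ of actions, let
$$o(s)=\sum_{l=1}^{|s|}s_l\,A^{\lfloor(l-1)/d\rfloor}\,e_{1+((l-1)\bmod d)},$$
where $e_1,\dots,e_d$ is the standard basis. This map is injective on strings of equal length. Set
$$J=Km+1,\qquad\theta=\frac1{\sqrt d\,(J+1)^2},\qquad h=\frac\theta{2\Omega A^{\lceil m/d\rceil}}.$$
Define $p_0=0$ and $p_{t+1}=p_t+2\sqrt d\,\theta(J-t)$ for $t\le J$. *Zone $t$* is the set $p_te_1+[0,\theta]^d$, which lies in the cube.

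A node $z$ of layer $i$ with an unfinished move $s$, where $|s|<m$, is placed in zone $t=im+|s|$ at

$$p_te_1+h\lambda^{-i}\big(\phi(z)+2\Omega\,o(s)\big).\tag{6}$$

Actions extend $s$, and the pointer is followed when the move is complete. Let $\zeta_0=h\lambda^{-K}$. A node of layer $K$ with label $y$ leads to $(p_J+y\zeta_0)e_1$. For $\zeta\in[0,\theta]$, the point $(p_J+\zeta)e_1$ leads to $(p_J+\min\{\theta,L\zeta\})e_1$. The reward is $\max\{0,x_1-p_J\}$, which is 1-Lipschitz and vanishes in the earlier zones.

Third, we check that each action is $L$-Lipschitz on these points.

- In a zone where the move remains unfinished, the action is a translation.
- Suppose that the action completes a move. For two points with the same $s$, the factor $\lambda^{-1}$ cancels the stretch. Two points with different $s$ are at least $h\lambda^{-i}\Omega$ apart, which is no less than the diameter of the image.
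- Distinct nodes of layer $K$ are at least $\zeta_0$ apart, and their images are at most $\zeta_0$ apart.
- In zone $J$, the map is $L$-Lipschitz by definition.
- For points in different zones, the distance between the corners of their zones shrinks by at least $2\sqrt d\,\theta$. This is twice the diameter of a zone, so the distance between the points does not grow.

By Kirszbraun's theorem, an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has an $L$-Lipschitz extension. Projecting the extension onto the cube defines the MDP. With local access, the agent sees only the points specified above.

Finally, the value of $(p_J+\zeta_0)e_1$ is
$$\sum_j\gamma^j\min\{\theta,L^j\zeta_0\}\ge\gamma\theta(\zeta_0/\theta)^\alpha.$$
To see this, keep the term $j=0$ if $\alpha=1$, and the term $j=\lceil\log_L(\theta/\zeta_0)\rceil$ otherwise. A wrong first action earns nothing. By Lemma 2, the loss is at least
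$$\tfrac13\gamma^{J+1}\theta\left(2\Omega A^{\lceil m/d\rceil}\lambda^K\right)^{-\alpha}.$$
We have $\gamma^J=T^{-1/\kappa-o(1)}$ and $\Omega\le(S+T)^{1/d}T^{o(1)}$. The factors $1/\theta$, $A^{\lceil m/d\rceil}$, and $\lambda^K$ are all $T^{o(1)}$. This proves the lower bound. ■

### Practical issues

The table in Proposition 1 need not be computed from the exact $V^*$. One can simulate each action once at each center, map the next states to their nearest centers, and solve the resulting finite MDP. The values at the centers then have error at most $H\rho$, which is enough when $\gamma$ is fixed. Nor must the cover be optimal. The cover trees used by Kveton and Theocharous (2012) lose only a constant factor.

Equation 2 also indicates the scale of the trade-off. With three actions and $\gamma=0.99$, raising $T$ from $10^3$ to $10^6$ lowers $\Gamma(T)$ from about 15 to about 7. In four dimensions, a table about 18 times larger has the same effect on the bound. In the noisy regime where $(ST)^{-1/d}$ dominates, the same increase in search is worth a table 1000 times larger.

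## Conclusions

We determined how stored knowledge trades against forward search in several basic classes of MDPs. In deterministic Lipschitz problems, no choice of representative states, encoding, or search strategy improves substantially on a cover with lookahead in the worst case. Larger gains in practice must come from other structure. With bounded transition densities, memory and search multiply, and the representative states can be much sparser than a cover.

Three questions remain open. First, our bounds leave polylogarithmic gaps, and a factor of $T^{o(1)}$ in Theorem 4. Second, our deterministic lower bounds also hold for general stochastic MDPs, but we have no matching upper bounds there. Finally, the proofs use local access. We do not know whether a simulator that can be reset to arbitrary states allows a better trade-off in deterministic problems.
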